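\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{Accuracy versus Learnability of the Finite-Horizon Kalman Filter\\ with Unknown Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few output trajectories can suffice to learn a Kalman filter when the system is as favorable as possible. The system has known matrices, $m$ linearly independent sensors, $N\ge3m$ states and Gaussian noise with unknown time-varying covariances. The nominal process noise covariance is at least $I$, and errors are measured on the state at a time $t\ge N/m$. First, on every such system, every learner that is accurate near the nominal covariances needs order $N^3/(m\epsilon)$ trajectories for a small expected excess error $\epsilon$. If the optimal filter has mean square error at most a constant $q>1$ per coordinate, the number is exponential in $N/m$, with sharp base $q/(q-1)$. Second, when $m$ divides $N$, we determine the whole trade-off between the optimal error and the coefficient of $1/\epsilon$, and show that weighted delay lines are extremal. The trade-off is exact as $t\to\infty$ if there is one sensor or if only the process noise is unknown, and is within a factor of two otherwise.
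\end{abstract}

\section{Introduction}

A Kalman filter (KF) \cite{kalman} needs the covariances of the process and measurement noise, and in applications these often have to be inferred from recorded outputs. Correlation and likelihood methods for this task are classical \cite{mehra,odelson}. More recently, policy optimization has given finite-sample guarantees for the steady-state filter \cite{zhang,talebi}. Li and Ni \cite{lini} treat a finite horizon with arbitrary time-varying covariances. For a known observable pair $(C,A)$ with $A$ invertible, their gradient method reaches excess cost $\epsilon$ with probability $1-\delta$ from $O(\epsilon^{-2}\ln(1/\delta))$ trajectories. The hidden constant depends on the system, in particular on the inverse of an observability Gramian.

This paper asks how small such a system-dependent constant can be. Known lower bounds concern different unknowns, or particular systems. Identification can take exponentially many samples on certain chains \cite{tsiamis} and on systems with an ill-conditioned observability matrix \cite{bakshi}. Pole estimation is ill-conditioned in high dimension \cite{sun,lilu}. The works \cite{ziemann,lee} give instance-dependent bounds for learning linear-quadratic-Gaussian control, and \cite{ye} shows that state estimation cannot be learned from outputs when $A$ and $C$ are unknown.

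Here $A$ and $C$ are known, and we minimize over the system as well as over the algorithm. The difficulty of a system is measured by its \emph{learning constant} $\kappa_t$. It is defined so that the local minimax excess mean square error at time $t$, after $L$ trajectories, is asymptotically $\kappa_t/L$. Suppose that there are $m$ linearly independent sensors and $N\ge3m$ states, that the noise is Gaussian with process covariance at least $I$, and that $t\ge N/m$. The contributions are the following.

\begin{itemize}
\item We bound $\kappa_t$ from below by an explicit function of the optimal filter's error, with no assumption on $A$ (Theorem \ref{th:lower}). The bound has a finite-sample form and covers nonlinear filters. It shows that $\kappa_t$ is always at least of order $N^3/m$, although a gain has only $Nm$ entries. It also shows that \emph{every system with an accurate filter is exponentially hard to learn}: an optimal error of at most a constant $q>1$ per coordinate forces $\kappa_t$ to be at least of order $m^2(q/(q-1))^{N/m}$. The lower bound on $\kappa_t$, divided by the trajectory length, also holds for constant covariances in steady state (Theorem \ref{th:stat}).

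\item When $m$ divides $N$ and the trajectories extend $N/m$ steps beyond $t$, weighted delay lines match the bound along the whole trade-off curve (Theorem \ref{th:exact}). The two sides differ by a factor of at most $1+(N-m)/(mt)$ if $m=1$ or if only the process noise is unknown, and by at most twice that otherwise. In either case, the infimum of $\kappa_t$ over all systems is $(\frac49+o(1))N^3/m$ as $N/m$ and $mt/N$ tend to infinity. These delay lines satisfy all the assumptions of \cite{lini}.
\end{itemize}

Section 2 states the problem. Section 3 proves the lower bounds, and Section 4 gives the matching learner and systems. Section 5 compares the results with earlier work, and Section 6 works out three examples.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The vector $y_{i:j}$ stacks $y_i,\dots,y_j$, and $e_r$ is the $r$-th coordinate vector. For $C$ of full row rank, $C^+=C^\top(CC^\top)^{-1}$.

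\section{Problem formulation}

\subsection{Kalman filter}

Consider the system
\begin{equation}\label{sys}
x_s=Ax_{s-1}+w_s,\qquad y_s=Cx_s+v_s,\qquad s=1,\dots,T,
\end{equation}
with $x_s\in\R^N$ and $y_s\in\R^m$. The vectors $x_0,w_s,v_s$ are independent centered Gaussians with covariances $P_0\succeq0$, $Q_s\succ0$ and $R_s\succ0$. We call $\vartheta=(P_0,(Q_s),(R_s))$ a \emph{noise model}. This is the setting of \cite{lini}, with the known mean subtracted and some time indices shifted by one. The KF is given by
\begin{equation}\label{ric}
S_s=AP_{s-1}A^\top+Q_s,\quad H_s=CS_sC^\top+R_s,\quad K_s=S_sC^\top H_s^{-1},\quad P_s=S_s-K_sH_sK_s^\top .
\end{equation}
Put $G_s=K_sH_s^{1/2}$ and $F_s=(I-K_sC)A$. The estimate $\hat x_s=\E[x_s\mid y_{1:s}]$ has mean square error $\tr P_s$ and satisfies
\begin{equation}\label{inn}
\hat x_s=A\hat x_{s-1}+G_s\varepsilon_s,\qquad y_s=CA\hat x_{s-1}+H_s^{1/2}\varepsilon_s,\qquad \hat x_0=0,
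\end{equation}
where the innovations $\varepsilon_s$ are independent $\mathcal N(0,I_m)$ vectors. A filter $\tilde x_s=A\tilde x_{s-1}+\tilde K_s(y_s-CA\tilde x_{s-1})$, $\tilde x_0=0$, with other gains $\tilde K_s$ therefore obeys
\begin{equation}\label{err}
\tilde x_s-\hat x_s=(I-\tilde K_sC)A(\tilde x_{s-1}-\hat x_{s-1})+(\tilde K_s-K_s)H_s^{1/2}\varepsilon_s .
\end{equation}

The following two assumptions are in force throughout.

\begin{assumption}\label{as1}
The matrix $C$ has rank $m$, and $N\ge3m$.
\end{assumption}

\begin{assumption}\label{as2}
The nominal noise model $\vartheta$ has $Q_s\succeq I$ for all $s$.
\end{assumption}

We use the abbreviations
\[
n=\lfloor N/m\rfloor-1,\qquad d=N-m,\qquad \beta_t=1+\frac{N-m}{mt},
\]
and consider times $t$ with $n<t\le T$. Then $n\ge2$, $d\ge mn$ and $\beta_t\le2$.

\subsection{Learning formulation}

The training set $\mathcal D$ consists of $L$ independent copies of $y_{1:T}$. A \emph{learner} $\phi$ estimates the state $x_t$ of a fresh trajectory by a measurable function $\phi_t(\mathcal D,y_{1:t})$. It may depend on $A$, $C$ and the nominal model. When the true model is $\vartheta'$, its excess error is
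\[
\cE_t(\phi,\vartheta')=\E\|\phi_t-x_t\|^2-\tr P_t'=\E\|\phi_t-\hat x_t'\|^2 ,
\]
where primes refer to $\vartheta'$. Let $\cU_\eta$ be the set of noise models whose matrices are all within $\eta$ of the nominal ones in spectral norm. Let $\cU_\eta^\circ\subset\cU_\eta$ consist of those in which only the $Q_s$ differ from the nominal ones. The learning constant is
\begin{equation}\label{kappa}
\kappa_t=\lim_{\eta\downarrow0}\ \limsup_{L\to\infty}\ L\,\inf_\phi\,\sup_{\vartheta'\in\cU_\eta}\cE_t(\phi,\vartheta'),
\end{equation}
and $\kappa_t^\circ$ is defined in the same way from $\cU_\eta^\circ$. Clearly $\kappa_t^\circ\le\kappa_t$. All our lower bounds also hold with $\liminf$ in \eqref{kappa}.

\medskip
\noindent\textbf{Problem 1.} Given $N,m,t,T$ and $z$, find the infima $\kappa_*(z)$ and $\kappa_*^\circ(z)$ of $\kappa_t$ and $\kappa_t^\circ$ over all $(A,C,\vartheta)$ with $\tr P_t\le mz$.
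\medskip

We shall reduce this to a problem in $n$ scalar variables. Let $\mathbb S$ be the set of $\lambda\in(0,1)^n$ with $\sum_j\lambda_j=1$, and put
\[
p(\lambda)=\sum_{1\le i\le j\le n}\frac{\lambda_i}{\lambda_j},\qquad c_0(\lambda)=\sum_{j=1}^n\frac{j}{\lambda_j},\qquad c_1(\lambda)=\sum_{j=1}^n\frac{j+1}{\lambda_j}.
\]

\noindent\textbf{Problem 2.} For $\iota=0,1$, find $\Psi_\iota(z)=\inf\{c_\iota(\lambda):\lambda\in\mathbb S,\ p(\lambda)\le z\}$.
\medskip

Problem 2 is a geometric program. Its value is finite exactly when $z>n$, and $\Psi_0\le\Psi_1\le2\Psi_0$.

\subsection{Discussion on Assumption 2}\label{sec:weight}

Assumption \ref{as2} only fixes the units. To measure the error in a norm $x^\top Wx$ with $W\succ0$, let $\sigma$ be the least eigenvalue of all the matrices $W^{1/2}Q_sW^{1/2}$. The change of variable $x\mapsto\sigma^{-1/2}W^{1/2}x$ makes Assumption \ref{as2} hold, and turns the weighted error into $\sigma$ times the Euclidean one. The cost $f$ of \cite{lini} is the sum over $t\le M=T-N$ of such weighted errors, with $W=\sum_{i=1}^N(CA^i)^\top CA^i$.

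\section{Lower bounds}

A disturbance that stays invisible to the sensors for $k$ steps has two effects. It adds to the error of the optimal filter, and it lets a mistake in the gain go uncorrected for $k$ steps. We bound both effects through the eigenvalues of one information matrix.

\subsection{The information matrix}

Let $\Phi_s\in\R^{mT\times N}$ have $i$-th block $CA^{i-s}$ for $i\ge s$ and $0$ for $i<s$, and let $\Phi_{T+1}=0$. Then $y_{1:T}=\Phi_1Ax_0+\sum_s\Phi_sw_s+v_{1:T}$. Let $\underline r>0$ be the least eigenvalue of all the $R_s$, and define
\[
\Omega=\underline r I+\sum_{s=1}^T\Phi_s\Phi_s^\top,\qquad \Lambda_s=\Phi_s^\top\Omega^{-1}\Phi_s .
\]

\begin{lemma}\label{le:budget}
We have $\Lambda_1\succeq\Lambda_2\succeq\dots\succeq\Lambda_T$ and $\tr\Lambda_t\le m\beta_t$.
\end{lemma}

\begin{proof}
Let $Z$ be the block down-shift on $\R^{mT}$, so that $Z\Phi_s=\Phi_{s+1}$ and $ZZ^\top\preceq I$. Then $Z\Omega Z^\top\preceq\Omega$, that is, $\|\Omega^{-1/2}Z\Omega^{1/2}\|\le1$. This is equivalent to $Z^\top\Omega^{-1}Z\preceq\Omega^{-1}$, which gives $\Lambda_{s+1}\preceq\Lambda_s$.

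For $s\le t$, the matrices $\Phi_s$ and $\Phi_tA^{t-s}$ agree outside their first $t-1$ blocks. Hence $\Omega_t=\sum_{s\le t}\Phi_s\Phi_s^\top$ has rank at most $m(t-1)+N=mt\beta_t$. Since $\Omega_t\preceq\Omega$,
\[
t\tr\Lambda_t\le\sum_{s\le t}\tr\Lambda_s=\tr(\Omega^{-1}\Omega_t)\le mt\beta_t. \qedhere
\]
\end{proof}

Set $V_0=\ker C$. For $1\le k<n$, choose a subspace $V_k\subset V_{k-1}\cap\ker CA^k$ of dimension $d-km$. Fix an orthonormal basis of $V_0$ whose first $d-km$ vectors span $V_k$ for each $k$, and let $U_k$ be the matrix of these $d-km$ vectors. Thus $CA^jU_k=0$ for $0\le j\le k$, and
\begin{equation}\label{shift}
\Phi_sU_k=\Phi_{s+k}A^kU_k\quad\text{if }s+k\le T,\qquad \Phi_sU_k=0\quad\text{otherwise}.
\end{equation}

\begin{lemma}\label{le:spec}
Let $\Lambda\succeq0$ satisfy $\tr\Lambda\le m\beta$ and
\begin{equation}\label{hyp}
U_k^\top\Lambda U_k\preceq X_k:=(A^kU_k)^\top\Lambda A^kU_k,\qquad 0\le k<n.
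\end{equation}
Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $X_0$, and suppose that $\mu_1>0$. Then $X_k\succeq\mu_1I$. Moreover, with $\omega_k=\tr\big(A^kU_kX_k^{-1}(A^kU_k)^\top\big)$, there is $\lambda\in\mathbb S$ such that
\begin{equation}\label{three}
\tr P_t\ge m\,p(\lambda),\qquad \omega_k\ge\frac m\beta\sum_{j=k+1}^n\frac1{\lambda_j}\quad(0\le k<n),\qquad \mu_1\le\beta\lambda_1 .
\end{equation}
\end{lemma}

\begin{proof}
Eigenvalues are listed in increasing order. By \eqref{hyp} and Cauchy interlacing, the $i$-th eigenvalue of $X_k$ is at least $\mu_i$. In particular $A^kU_k$ has full column rank. Write $A^kU_k=\tilde UB$, where $\tilde U$ has orthonormal columns and $B$ is invertible, and put $\tilde X=\tilde U^\top\Lambda\tilde U$. The range of $\tilde U$ has codimension $km$ in $\ker C$. By interlacing again, the $i$-th eigenvalue of $\tilde X$ lies in $[\mu_i,\mu_{i+km}]$. Since $X_k=B^\top\tilde XB$,
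\begin{equation}\label{om}
\omega_k=\tr\tilde X^{-1}\ge\sum_{i=km+1}^d\frac1{\mu_i}.
\end{equation}
The matrix $\tilde X^{1/2}BB^\top\tilde X^{1/2}$ has the same eigenvalues as $X_k$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Therefore
\begin{equation}\label{fro}
\|A^kU_k\|_F^2=\tr\big(\tilde X^{-1}\cdot\tilde X^{1/2}BB^\top\tilde X^{1/2}\big)\ge\sum_{i=1}^{d-km}\frac{\mu_i}{\mu_{i+km}} .
\end{equation}

As $Q_{t-k}\succeq I\succeq U_kU_k^\top$, we can realize $w_{t-k}$ as $U_k\zeta_k$ plus an independent Gaussian vector, with $\zeta_k$ standard Gaussian. The vectors $\zeta_0,\dots,\zeta_{n-1}$ do not enter $y_{1:t}$, and they add $\sum_kA^kU_k\zeta_k$ to $x_t$. Hence
\begin{equation}\label{hidden}
\tr P_t\ge\sum_{k=0}^{n-1}\|A^kU_k\|_F^2 .
\end{equation}

For $1\le j\le n$, let $g_j$ be the geometric mean of $\mu_{(j-1)m+1},\dots,\mu_{jm}$, and set $\lambda_j=g_j/\sum_ig_i$. The arithmetic--geometric mean inequality gives $\sum_ig_i\le\tr\Lambda/m\le\beta$, so $g_j\le\beta\lambda_j$. Apply the same inequality to consecutive groups of $m$ terms in \eqref{om} and \eqref{fro}, discarding any incomplete group. This yields
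\[
\omega_k\ge m\sum_{j=k+1}^n\frac1{g_j},\qquad \|A^kU_k\|_F^2\ge m\sum_{j=1}^{n-k}\frac{\lambda_j}{\lambda_{j+k}} .
\]
Together with \eqref{hidden} and $\mu_1\le g_1$, these prove \eqref{three}.
\end{proof}

The choice $\Lambda=\Lambda_t$, $\beta=\beta_t$ satisfies the trace condition and \eqref{hyp}. This follows from Lemma \ref{le:budget}, because \eqref{shift} gives $X_k=U_k^\top\Lambda_{t-k}U_k$.

\subsection{Perturbation of the Kalman gain}

For $0<\eta<1$, define
\[
h=\max_{s\le T}\big(1+\|C^+H_s^{1/2}\|+\|G_s\|\big),\qquad \tau=\frac{\eta}{2h(1+\|A\|^2)} .
\]
We have $\|G_s\|^2\le\|S_s\|$ and $\|C^+H_s^{1/2}\|^2\le\|S_s\|+\|C^+\|^2\|R_s\|$. Hence $\eta/\tau$ is bounded by a fixed polynomial in the largest spectral norm among $A,C^+,P_s,Q_s,R_s$, with no further dependence on $N$ or $T$.

\begin{lemma}\label{le:pert}
Let $\Theta_s\in\R^{N\times m}$ satisfy $C\Theta_s=0$ and $\|\Theta_s\|\le\tau$ for all $s$. There is $\vartheta'\in\cU_\eta^\circ$ with $H_s'=H_s$ and $G_s'=G_s+\Theta_s$. In this family, the Fisher information of one trajectory in a direction $(\dot\Theta_s)$ is at most
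\begin{equation}\label{fisher}
\frac1{1-\eta}\sum_{s=1}^T\|\Omega^{-1/2}\Phi_{s+1}A\dot\Theta_s\|_F^2=\frac1{1-\eta}\sum_{s=1}^T\tr(\dot\Theta_s^\top\Lambda_s\dot\Theta_s).
\end{equation}
\end{lemma}

\begin{proof}
Let $E_s=C^+H_s^{1/2}$, $P_0'=P_0$, $R_s'=R_s$, and
\begin{equation}\label{newQ}
S_s'=S_s+\Theta_sE_s^\top+E_s\Theta_s^\top,\quad P_s'=S_s'-(G_s+\Theta_s)(G_s+\Theta_s)^\top,\quad Q_s'=S_s'-AP_{s-1}'A^\top .
\end{equation}
Both $\|S_s'-S_s\|$ and $\|P_s'-P_s\|$ are at most $2\tau h$. So $\|Q_s'-Q_s\|\le\eta$ and $Q_s'\succeq(1-\eta)I$. Also $S_s'C^\top=(G_s+\Theta_s)H_s^{1/2}$ and $CS_s'C^\top=CS_sC^\top$. Hence the primed matrices solve \eqref{ric}, with the stated $H_s'$ and $G_s'$.

By \eqref{inn}, $y_{1:T}=\cL\varepsilon_{1:T}$ for a block lower triangular matrix $\cL$. Its diagonal blocks are $H_s^{1/2}$, and its $s$-th block column below the diagonal is $\Phi_{s+1}A(G_s+\Theta_s)$. Thus $Y=\cL^{-1}\dot\cL$ is strictly block lower triangular. With $\Sigma=\cL\cL^\top$, the Gaussian Fisher information equals
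\[
\tfrac12\tr\big((\Sigma^{-1}\dot\Sigma)^2\big)=\tfrac12\|Y+Y^\top\|_F^2=\|Y\|_F^2=\sum_s\|\Sigma^{-1/2}\Phi_{s+1}A\dot\Theta_s\|_F^2 .
\]
Finally $\Sigma\succeq(1-\eta)\Omega$, and $\Phi_{s+1}A\dot\Theta_s=\Phi_s\dot\Theta_s$ because $C\dot\Theta_s=0$.
\end{proof}

\subsection{Sample complexity of an arbitrary learner}

We use the following standard form of the multivariate van Trees inequality.

\begin{lemma}[van Trees; see \cite{gill}]\label{le:vt}
Let the coordinates of $\xi$ be independent with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$. Let the data follow a smooth nondegenerate Gaussian family whose Fisher information matrix is at most $\mathcal I$ for every such $\xi$. If $\psi$ is continuously differentiable and $B$ is the prior mean of its Jacobian, then every estimator $\hat\psi$ satisfies
\[
\E\|\hat\psi-\psi(\xi)\|^2\ge\tr\big(B(\mathcal I+\pi^2\rho^{-2}I)^{-1}B^\top\big).
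\]
\end{lemma}

\begin{theorem}\label{th:lower}
Let Assumptions \ref{as1} and \ref{as2} hold, let $0<\eta<1$, and put $\underline\kappa_t=m^2\Psi_0(\tr P_t/m)/\beta_t$. There is a probability measure $\nu$ on $\cU_\eta^\circ$ such that, for every $L$, every learner $\phi$ and every $t$ with $n<t\le T$,
\begin{equation}\label{main}
\int\cE_t(\phi,\vartheta')\,d\nu(\vartheta')\ \ge\ \Big(\frac{L}{(1-\eta)\underline\kappa_t}+\frac{\pi^2N}{\tau^2}\Big)^{-1}.
\end{equation}
In particular, $\kappa_t\ge\kappa_t^\circ\ge\underline\kappa_t$.
\end{theorem}

\begin{proof}
In Lemma \ref{le:pert}, take $\Theta_s=U_0\xi_s$. Draw all entries of the matrices $\xi_s\in\R^{d\times m}$ independently from the density of Lemma \ref{le:vt}, with $\rho=\tau/\sqrt{mN}$. This defines $\nu$. Put $J=\pi^2mN/\tau^2$. We may assume that the left side of \eqref{main} is finite.

Fix the parameters and $\mathcal D$. Let $\E_y$ denote expectation over the fresh trajectory, and let $\varepsilon_{s,r}$ be the coordinates of its innovations under $\vartheta'$. These are orthonormal, so \eqref{inn} and Bessel's inequality give
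\begin{equation}\label{bessel}
\E_y\|\phi_t-\hat x_t'\|^2\ge\sum_{k=0}^{n-1}\sum_{r=1}^m\big\|\E_y[\phi_t\,\varepsilon_{t-k,r}]-A^k(G_{t-k}+\Theta_{t-k})e_r\big\|^2 .
\end{equation}

Consider the term $(k,r)$. Let $\xi$ consist of the first $d-km$ entries of column $r$ of $\xi_{t-k}$, and condition on all the other parameters. The vector $\xi$ enters $y_i$ only for $i>t-k$, and only through $CA^{i-t+k}U_k\xi\,\varepsilon_{t-k,r}$. This vanishes for $i\le t$. So the linear map $\varepsilon_{1:t}\mapsto y_{1:t}$ does not depend on $\xi$, and $\E_y[\phi_t\varepsilon_{t-k,r}]$ is a function of $\mathcal D$ that does not involve $\xi$. The term $(k,r)$ is therefore the squared error of an estimator of $A^kU_k\xi$.

Use the notation of Lemma \ref{le:spec} with $\Lambda=\Lambda_t$. By \eqref{fisher}, the information about $\xi$ in $\mathcal D$ is at most $LU_k^\top\Lambda_{t-k}U_k/(1-\eta)=LX_k/(1-\eta)$. Applying Lemma \ref{le:vt} to each term of \eqref{bessel} gives
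\begin{equation}\label{sumvt}
\int\cE_t\,d\nu\ge m\sum_{k=0}^{n-1}\tr\Big(A^kU_k\Big(\frac{L}{1-\eta}X_k+JI\Big)^{-1}(A^kU_k)^\top\Big).
\end{equation}
If $\mu_1=0$, the term $k=0$ alone is at least $m/J$. This proves \eqref{main} and shows that $\kappa_t^\circ=\infty$. Otherwise put $\omega=\sum_k\omega_k$. Since $1/\mu_1\le\omega_0\le\omega$, we have $I\preceq\omega X_k$. The right side of \eqref{sumvt} is then at least
\[
\frac{m\omega}{L/(1-\eta)+J\omega}=\Big(\frac{L}{(1-\eta)m\omega}+\frac{\pi^2N}{\tau^2}\Big)^{-1}.
\]
By \eqref{three}, $m\omega\ge m^2c_0(\lambda)/\beta_t$ for some $\lambda$ with $p(\lambda)\le\tr P_t/m$. Hence $m\omega\ge\underline\kappa_t$.
\end{proof}

\begin{corollary}\label{co:cubic}
Under Assumptions \ref{as1} and \ref{as2}, every system satisfies, for $n<t\le T$,
\[
\kappa_t\ge\kappa_t^\circ\ge\frac{m^2}{\beta_t}\Big(\sum_{j=1}^n\sqrt j\Big)^2\ge\frac{4m^2n^3}{9\beta_t}.
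\]
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, $\min_{\mathbb S}c_\iota=(\sum_j\sqrt{j+\iota})^2$. Also $\sum_{j\le n}\sqrt j\ge\frac23n^{3/2}$.
\end{proof}

\begin{corollary}\label{co:exp}
Let Assumptions \ref{as1} and \ref{as2} hold, let $n<t\le T$, and suppose that $\tr P_t\le mz$ with $z>n$. Put $\chi(z)=\big(\frac{z-1}{z-n}\big)^{n-1}$.
\begin{itemize}
\item[(a)] We have $\kappa_t^\circ\ge m^2\chi(z)/\beta_t$.
\item[(b)] Let $\eta=1/2$. Any learner with $\cE_t\le\tau^2/(2\pi^2)$ throughout $\cU_\eta^\circ$ uses $L\ge\chi(z)/\beta_t$ trajectories.
\item[(c)] If $z=qN/m$ with $q>1$, then $\chi(z)\ge e^{-3/(q-1)}\big(\frac q{q-1}\big)^{n-1}$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\lambda\in\mathbb S$ have $p(\lambda)\le z$, and put $q_j=(\lambda_1+\dots+\lambda_j)/\lambda_j$. Then $\sum_{j\ge2}q_j\le z-1$. The function $\ln(1-1/x)$ is increasing and concave for $x>1$, so
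\[
\lambda_1=\prod_{j=2}^n\Big(1-\frac1{q_j}\Big)\le\Big(1-\frac{n-1}{z-1}\Big)^{n-1}=\frac1{\chi(z)} .
\]
Thus $\Psi_0(z)\ge\chi(z)$, which proves (a). With \eqref{three}, the display also gives $\mu_1\le\beta_t/\chi(z)$ for $\Lambda=\Lambda_t$.

For (b), choose a unit vector $u\in\ker C$ with $u^\top\Lambda_tu=\mu_1$. Take $\Theta_t=\xi ue_1^\top$ with scalar $\xi$ and $\rho=\tau$, and let all other $\Theta_s$ vanish. The term $(0,1)$ of \eqref{bessel} and Lemma \ref{le:vt} give $\sup\cE_t\ge(2L\mu_1+\pi^2/\tau^2)^{-1}$. So the hypothesis forces $L\mu_1\ge\pi^2/(2\tau^2)\ge1$.

For (c), $z<q(n+2)$ implies $1-\frac{n-1}{z-1}\le\frac{q-1}q\big(1+\frac3{(q-1)(n+2)}\big)$.
\end{proof}

When $A,C^+,P_s,Q_s,R_s$ have bounded spectral norms, (b) and (c) show that even a fixed, dimension-free excess error takes exponentially many trajectories.

With one sensor, not knowing $R_s$ costs one more step of delay.

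\begin{theorem}\label{th:one}
Let Assumptions \ref{as1} and \ref{as2} hold with $m=1$. Then $\kappa_t\ge\Psi_1(\tr P_t)/\beta_t$ for $n<t\le T$.
\end{theorem}

\begin{proof}
We first remove the restriction $C\Theta_s=0$. Let $\delta_s$ be the scalar $C\Theta_sH_s^{1/2}$. Subtract $\delta_sC^+(C^+)^\top$ from $S_s'$ in \eqref{newQ}, define $P_s'$ and $Q_s'$ as before, and take $R_s'=R_s-\delta_s$. Again $H_s'=H_s$ and $G_s'=G_s+\Theta_s$. For all sufficiently small $\Theta_s\in\R^N$, the new model lies in $\cU_\eta$ and has $\Sigma\succeq(1-\eta)\Omega$. So the left side of \eqref{fisher} still bounds its Fisher information.

If $A$ is singular, a perturbation $\Theta_t\in\ker A$ changes $\hat x_t$ without changing the law of the outputs, and $\kappa_t=\infty$. We have seen that $\kappa_t=\infty$ also if $\mu_1=0$. In the remaining case, take $\Theta_t=U_0\xi_*$ and $\Theta_{t-k-1}=A^{-1}U_k\xi_k$ for $0\le k<n$, with independent priors of small radius. Apply Bessel's inequality to $\varepsilon_{t-n},\dots,\varepsilon_t$.

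The parameter $\xi_k$ does not affect the map $\varepsilon_{1:t}\mapsto y_{1:t}$. Its target is $A^kU_k\xi_k$, and its information per trajectory is at most $U_k^\top\Lambda_{t-k}U_k/(1-\eta)$. It therefore contributes the $k$-th term of \eqref{sumvt}, with a different $J$. The parameter $\xi_*$ contributes a second copy of the term $k=0$. Letting $L\to\infty$ and then $\eta\downarrow0$ gives $\kappa_t\ge\omega_0+\sum_k\omega_k$. By \eqref{three}, this is at least $c_1(\lambda)/\beta_t$ for some $\lambda$ with $p(\lambda)\le\tr P_t$.
\end{proof}

The same obstruction is present without time variation. Call a noise model \emph{stationary} if $Q_s$, $R_s$ and $P_s$, including $P_0$, do not depend on $s$.

\begin{theorem}\label{th:stat}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\vartheta$ be stationary. Define $\kappa_t^{\rm st}$ by \eqref{kappa}, using only the stationary members of $\cU_\eta$. Then $\kappa_t^{\rm st}\ge m^2\Psi_0(\tr P_t/m)/T$ for $n<t\le T$.
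\end{theorem}

\begin{proof}
Write $F_s\equiv F$. In \eqref{newQ}, take $\Theta_s\equiv U_0\xi$ and replace $P_0'$ by $P_1'$. Since $P_1\succ0$, this is a stationary member of $\cU_\eta$ for small $\xi\in\R^{d\times m}$, and \eqref{fisher} still holds. Let $\Lambda=T^{-1}\sum_s\Lambda_s$. Then $\tr\Lambda\le m$ by the definition of $\Omega$, and \eqref{shift} gives \eqref{hyp}. In the notation of Lemma \ref{le:spec}, the information per trajectory in a direction $\dot\xi$ is at most $T\tr(\dot\xi^\top X_0\dot\xi)/(1-\eta)$.

Regard the nominal innovations $\varepsilon_s$ as fixed linear functions of the outputs, and write $\hat x_t'=\sum_{k<t}\psi_k(\xi)\varepsilon_{t-k}$. By \eqref{err}, $\psi_k$ is a polynomial whose derivative at $0$ is $\dot\xi\mapsto F^kU_0\dot\xi$. Fix $0<\delta<1$, and let $\Sigma_0$ be the nominal covariance of $y_{1:t}$. For small $\xi$, the density of $y_{1:t}$ is everywhere at least $(1-\delta)^{mt}$ times that of $\mathcal N(0,(1-\delta)\Sigma_0)$. Bessel's inequality under this fixed law gives estimators $\hat\psi_k(\mathcal D)$ with
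\[
\cE_t\ge(1-\delta)^{mt+1}\sum_{k<n}\E\|\hat\psi_k-\psi_k(\xi)\|_F^2 .
\]
Apply Lemma \ref{le:vt}, and let $L\to\infty$, then $\rho\downarrow0$, then $\delta,\eta\downarrow0$. If $X_0$ is singular, the term $k=0$ gives $\kappa_t^{\rm st}=\infty$. Otherwise
\[
T\kappa_t^{\rm st}\ge m\sum_{k<n}\tr\big(F^kU_0X_0^{-1}U_0^\top(F^k)^\top\big).
\]
Block inversion and \eqref{hyp} give $U_0X_0^{-1}U_0^\top\succeq U_k(U_k^\top\Lambda U_k)^{-1}U_k^\top\succeq U_kX_k^{-1}U_k^\top$. Also $F^kU_k=A^kU_k$. Hence $T\kappa_t^{\rm st}\ge m\sum_k\omega_k$, and \eqref{three} with $\beta=1$ finishes the proof.
\end{proof}

\section{Regression method and delay lines}

In this section $N=m(n+1)$ and $t\le T-n-1$. The trajectories of \cite{lini} are long enough for this whenever $t\le M$.

\subsection{Estimation of the Kalman gain}

Let $\cO\in\R^{N\times N}$ stack $CA,\dots,CA^{n+1}$, and suppose that it is invertible. Since $\E[y_{s+1:s+n+1}\mid y_{1:s}]=\cO\hat x_s$, the coefficient of $y_s$ in this conditional mean is $\cO K_s$. The following learner is a regression form of the classical correlation idea \cite{mehra}. Put $\Pi=I-C^+C$.

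\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Regression method for the Kalman gain
\smallskip\hrule
\begin{enumerate}
\item For each $s\le t$, regress $y_{s+1:s+n+1}$ on $y_{1:s}$ by least squares over $\mathcal D$. Let $\tilde K_s$ be $\cO^{-1}$ times the fitted coefficient of $y_s$.
\item If $R_s$ is known, replace $\tilde K_s$ by $\Pi\tilde K_s+C^+(I-LR_sW_s^{-1})$. Here $W_s$ is the sum of the outer products of the residuals in the regression of $y_s$ on $y_{1:s-1}$.
\item Return the filter with gains $\tilde K_s$.
\end{enumerate}
\hrule\medskip

\begin{lemma}\label{le:reg}
Suppose that $\cO$ is invertible. Let $\Gamma_s=\cO^{-1}\operatorname{Cov}(y_{s+1:s+n+1}\mid y_{1:s})\cO^{-\top}$, and define $D_0=0$ and $D_s=F_sD_{s-1}F_s^\top+\Gamma_s$. Then $\kappa_t\le m\tr D_t$. The same bound holds for $\kappa_t^\circ$ when $\Gamma_s$ is replaced by $\Pi\Gamma_s\Pi+2C^+R_s(C^+)^\top$.
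\end{lemma}

\begin{proof}
Take $\eta$ small, so that $\cU_\eta$ is compact. All matrices in this proof refer to the true model, and all estimates are uniform on $\cU_\eta$. Let $\Delta_s=\tilde K_s-K_s$ after Step 1. We use two facts of Gaussian linear regression \cite{anderson}. Given the regressors, $\Delta_s$ is a centered Gaussian matrix with row covariance $\Gamma_s$ and column covariance $W_s^{-1}$. The matrix $W_s$ is Wishart with scale $H_s$ and $L-m(s-1)$ degrees of freedom. Hence, for large $L$,
\[
\E[\Delta_sH_s\Delta_s^\top]=\E[\tr(H_sW_s^{-1})]\,\Gamma_s=\frac{m}{L-ms-1}\,\Gamma_s ,
\]
and each fixed moment of $\sqrt L\Delta_s$ stays bounded as $L\to\infty$. By \eqref{err} and H\"older's inequality,
\begin{align*}
\cE_t&=\sum_{s\le t}\E\big\|(F_t-\Delta_tCA)\cdots(F_{s+1}-\Delta_{s+1}CA)\Delta_sH_s^{1/2}\big\|_F^2\\
&=\sum_{s\le t}\E\big\|F_t\cdots F_{s+1}\Delta_sH_s^{1/2}\big\|_F^2+O(L^{-3/2})=\frac mL\tr D_t+O(L^{-3/2}).
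\end{align*}
The first claim follows because $D_t$ is continuous in the noise model.

Since $CK_s=I-R_sH_s^{-1}$, the gain error after Step 2 is $\Pi\Delta_s-\Delta_s^\circ$, where $\Delta_s^\circ=C^+R_s(LW_s^{-1}-H_s^{-1})$. The two terms are uncorrelated, because $\Delta_s^\circ$ is a function of the regressors. The moments of $\sqrt L\Delta_s^\circ$ also stay bounded. For the standard Wishart matrix $\bar W=H_s^{-1/2}W_sH_s^{-1/2}$ we have $L\,\E(L\bar W^{-1}-I)^2\to(m+1)I$. Using $H_s\succeq R_s$, we get
\[
L\,\E[\Delta_s^\circ H_s(\Delta_s^\circ)^\top]\to(m+1)C^+R_sH_s^{-1}R_s(C^+)^\top\preceq2m\,C^+R_s(C^+)^\top .
\]
The same expansion of $\cE_t$ now proves the second claim.
\end{proof}

\subsection{Optimality of delay lines}

Split $x$ into blocks $x^0,\dots,x^n\in\R^m$. The \emph{delay line} with positive weights $a_0,\dots,a_n,\gamma$ is the system
\[
(Ax)^j=a_jx^{j-1}\quad(1\le j\le n),\qquad (Ax)^0=a_0x^n,\qquad Cx=\gamma x^0,
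\]
with nominal model $P_0=0$, $Q_s=I$, $R_s=I$. We have $CA^{n+1-j}x=\gamma a_0a_{j+1}\cdots a_n\,x^j$ for $0\le j\le n$. So $A$ and $\cO$ are invertible, and $(C,A)$ is observable.

Under the nominal model, the blocks $x_s^j$ form $n+1$ independent chains, indexed by $s-j$ modulo $n+1$. Any $n+1$ consecutive outputs observe different chains. Hence $P_s$, $\Gamma_s$ and $D_s$ are block diagonal with scalar blocks $P_s^j$, $\Gamma_s^j$ and $D_s^j$, and $H_s$ is scalar. From \eqref{sys} and \eqref{ric},
\begin{gather}
P_s^0\le\gamma^{-2},\qquad P_s^j=a_j^2P_{s-1}^{j-1}+1\quad(j\ge1),\qquad H_s=\gamma^2(a_0^2P_{s-1}^n+1)+1,\label{dlP}\\
\Gamma_s^j=P_s^j+\sum_{i=j+1}^n(a_{j+1}\cdots a_i)^{-2}+(1+\gamma^{-2})(a_0a_{j+1}\cdots a_n)^{-2}.\label{dlG}
\end{gather}
The matrix $F_s$ is $A$ with $a_0$ replaced by $a_0/H_s$, so
\begin{equation}\label{dlD}
D_s^0=(a_0/H_s)^2D_{s-1}^n+\Gamma_s^0,\qquad D_s^j=a_j^2D_{s-1}^{j-1}+\Gamma_s^j\quad(j\ge1).
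\end{equation}

\begin{theorem}\label{th:exact}
Let $N=m(n+1)$ with $n\ge2$, let $n<t\le T-n-1$, and let $z>n$. The infima of Problem 1, taken under Assumptions \ref{as1} and \ref{as2}, satisfy
\[
\frac{m^2\Psi_0(z)}{1+n/t}\le\kappa_*^\circ(z)\le m^2\Psi_0(z),\qquad \kappa_*^\circ(z)\le\kappa_*(z)\le m^2\Psi_1(z)\le2m^2\Psi_0(z).
\]
If $m=1$, then also $\kappa_*(z)\ge\Psi_1(z)/(1+n/t)$. The upper bounds $m^2\Psi_0(z)$ and $m^2\Psi_1(z)$ already hold for the infima over delay lines.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorems \ref{th:lower} and \ref{th:one}. For the upper bounds, fix $\lambda\in\mathbb S$ with $p(\lambda)<z$. For $b\ge1$, put $\lambda_0=b^2\lambda_1$ and take the delay line with
\[
a_j=\sqrt{\lambda_{j-1}/\lambda_j}\quad(1\le j\le n),\qquad a_0=b,\qquad\gamma=b^2 .
\]
By \eqref{dlP} and \eqref{dlG}, for all $s$ and $0\le j\le n$,
\[
\lambda_jP_s^j\le b^{-2}+\sum_{i=1}^j\lambda_i,\qquad \lambda_j\Gamma_s^j\le\lambda_jP_s^j+\sum_{i=j+1}^n\lambda_i+2b^{-2}\le1+3b^{-2}.
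\]
In particular $\tr P_t\le mp(\lambda)+O(b^{-2})<mz$ for large $b$. Since $H_s\ge b^4$, \eqref{dlD} gives
\[
\lambda_0D_s^0\le b^{-4}D_{s-1}^n+\lambda_0\Gamma_s^0,\qquad \lambda_jD_s^j=\lambda_{j-1}D_{s-1}^{j-1}+\lambda_j\Gamma_s^j\quad(j\ge1).
\]
Induction on $s$ shows that $\limsup_{b\to\infty}\lambda_jD_s^j\le j+1$. As $\lambda_0\to\infty$, the block $j=0$ contributes nothing in the limit. Lemma \ref{le:reg} thus gives $\limsup_b\kappa_t\le m^2c_1(\lambda)$.

For $\kappa_t^\circ$, the only change is that $\Gamma_s^0$ becomes $2b^{-4}$, so that $\lambda_0\Gamma_s^0\to0$. The induction then gives $j$ in place of $j+1$, and $\limsup_b\kappa_t^\circ\le m^2c_0(\lambda)$.

It remains to allow $p(\lambda)=z$. Replacing $\lambda_j$ by $\lambda_je^{\delta j}$ and normalizing strictly decreases $p$ for every $\delta>0$, and changes $c_\iota$ continuously. So the strict and the weak constraint give the same infimum.
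\end{proof}

\begin{corollary}\label{co:49}
In the setting of Theorem \ref{th:exact}, with no constraint on $\tr P_t$, the infima of $\kappa_t$ and of $\kappa_t^\circ$ over all systems are both $(\frac49+o(1))N^3/m$ as $n\to\infty$ and $t/n\to\infty$.
\end{corollary}

\begin{proof}
For $\iota=0,1$, we have $\min_{\mathbb S}c_\iota=(\sum_j\sqrt{j+\iota})^2=\frac49n^3(1+O(1/n))$. Let $z\to\infty$ in Theorem \ref{th:exact}.
\end{proof}

\section{Discussions}

\textit{Policy optimization.} The method of \cite{lini} is a learner in our sense, so Section 3 limits it and any replacement for it. The prior in Theorem \ref{th:lower} does not depend on $t$, so \eqref{main} may be summed over $n<t\le M$. Take $\sigma$ from Section \ref{sec:weight}, and use $\underline\kappa_t\ge\frac29m^2n^3$. For any learned gains $\tilde{\mathbf K}$, the cost $f$ of \cite{lini} then satisfies
\[
\liminf_{L\to\infty}\ L\,\sup\E\big[f(\tilde{\mathbf K})-\min f\big]\ge\tfrac29\,\sigma(M-n)m^2n^3 .
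\]
This holds on every system of \cite{lini} that satisfies Assumption \ref{as1}, with the supremum over any neighborhood of its noise model. The weight in $f$ discounts weakly observed directions, so $\sigma$ can be very small, and we do not claim an exponential bound for $f$ in its original units. For the state error, Corollary \ref{co:exp} rules out a constant polynomial in $N/m$ and $m$ on every family of systems with $N/m\to\infty$ and bounded error per coordinate. Our bounds are in expectation, whereas the guarantee of \cite{lini} is in probability.

\textit{Other lower bounds.} The local minimax formulation and the use of the van Trees inequality follow earlier work on learning control \cite{ziemann,lee}. In \cite{lee}, the bound is the trace of a Hessian times an inverse Fisher matrix. It is evaluated on fragile examples, and the authors point to system design as a way to make learning easier. Theorem \ref{th:exact} solves a design problem of this kind for filtering. The closest bound that is uniform over systems is that of Sun, Li and Mo \cite{sun}. It is superpolynomial and concerns the estimation of real poles in $[-1,1]$, by unbiased estimators or under a condition on the bias. Our bound holds when the poles are known, for every $A$ and every estimator, and it has a matching upper bound. To our knowledge, neither the trade-off curve nor the cubic lower bound has appeared before.

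\textit{Related ideas.} Gramians of stable systems with few inputs are known to be exponentially ill-conditioned under suitable spectral conditions \cite{mullhaupt,pasq}. The dimension count behind our subspaces $V_k$ is of the kind used in \cite{pasq}. Ganguli, Huh and Sompolinsky \cite{ganguli} prove a sum rule for the Fisher memory of a noisy linear network, and bound its memory curve by that of a delay line. Lemma \ref{le:budget} and our extremal systems are in the same spirit. Their problem is to recover a past input from the full state, and it involves no learning from output data.

\section{Examples}

The weights in Theorem \ref{th:exact} grow with $b$. The first two examples show that systems with $\|A\|\le1$ and $CC^\top=I$ already have the right order in both regimes. As in Section 4, we take $N=m(n+1)$ and $n<t\le T-n-1$.

\textit{Example 1: the cyclic shift.} Let all weights equal $1$, so that $A$ is a permutation matrix. Equations \eqref{dlP} and \eqref{dlG} give $\min\{s,j\}\le P_s^j\le j+1$, $\Gamma_s^j\le n+3$ and $H_s\ge\min\{s+1,n+2\}$. Induction in \eqref{dlD} gives $D_s^j\le(n+3)\min\{s,j+2\}$. Hence
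\[
\kappa_t\le\tfrac12m^2(n+1)(n+3)(n+4).
\]
In the limit of Corollary \ref{co:49}, this is within a factor $9/8$ of the best possible value.

\textit{Example 2: the damped shift.} Fix $q>1$, and let $\gamma=1$ and $a_j=a=\sqrt{1-1/q}$ for all $j$. Every state coordinate has variance at most $q$. So $\tr P_t\le qN$ and $\Gamma_s^j\le(q+1)a^{-2(n+1-j)}$. Since $\|F_s\|\le a$, summing two geometric series gives
\[
\kappa_t\le q^2(q+1)\,m^2\Big(\frac q{q-1}\Big)^{N/m}.
\]
By Corollary \ref{co:exp}, $\kappa_*(qN/m)$ therefore equals $m^2(q/(q-1))^{N/m}$ up to factors that depend only on $q$. For a sense of scale, take $N=50$, $m=1$ and $q=2$. Corollary \ref{co:exp}(a) shows that every such system has $\kappa_t\ge\frac12(99/51)^{48}>10^{13}$.

\textit{Example 3: three states and one sensor.} Here $n=2$. With $\theta=\lambda_1/\lambda_2$, we have $p=2+\theta$ and $c_1=5+2/\theta+3\theta$. Up to the factor $1+2/t$, the answer to Problem 1 is therefore
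\[
\Psi_1(z)=\begin{cases}5+\dfrac2{z-2}+3(z-2),&2<z\le2+\sqrt{2/3},\\[2mm] 5+2\sqrt6,&z\ge2+\sqrt{2/3}.\end{cases}
\]

\section{Conclusion}

With few sensors and nondegenerate process noise, a KF cannot be both accurate on the whole state and cheap to learn from outputs. When $m$ divides $N$, a geometric program describes the trade-off, and delay lines are extremal. Two questions remain open. For $m>1$ with unknown measurement noise, our bounds leave a gap of at most a factor of two as $t\to\infty$. For stationary noise models, we have proved only the lower bound.

\begin{thebibliography}{99}

\bibitem{kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{Journal of Basic Engineering}, 82:35--45, 1960.

\bibitem{mehra} R. K. Mehra. Approaches to adaptive filtering. \emph{IEEE Transactions on Automatic Control}, 17:693--698, 1972.

\bibitem{odelson} B. J. Odelson, M. R. Rajamani, and J. B. Rawlings. A new autocovariance least-squares method for estimating noise covariances. \emph{Automatica}, 42:303--308, 2006.

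\bibitem{zhang} X. Zhang, B. Hu, and T. Ba\c{s}ar. Learning the Kalman filter with fine-grained sample complexity. arXiv:2301.12624, 2023.

\bibitem{talebi} S. Talebi, A. Taghvaei, and M. Mesbahi. Data-driven optimal filtering for linear systems with unknown noise covariances. arXiv:2305.17836, 2023.

\bibitem{lini} H. Li and Y.-H. Ni. Policy optimization of finite-horizon Kalman filter with unknown noise covariance. arXiv:2310.15467, 2023.

\bibitem{tsiamis} A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

\bibitem{bakshi} A. Bakshi, A. Liu, A. Moitra, and M. Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519, 2023.

\bibitem{sun} S. Sun, J. Li, and Y. Mo. Finite sample performance analysis of MIMO systems identification. arXiv:2310.11790, 2023.

\bibitem{lilu} J. Li, Y. Lu, Y. Mo, and J. Chen. Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096, 2025.

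\bibitem{ziemann} I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

\bibitem{lee} B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.

\bibitem{ye} L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu. Online learning of Kalman filtering: from output to state estimation. arXiv:2603.27159, 2026.

\bibitem{gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{anderson} T. W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}, 3rd edition. Wiley, 2003.

\bibitem{mullhaupt} A. Mullhaupt and K. Riedel. Exponential condition number of solutions of the discrete Lyapunov equation. arXiv:1803.04046.

\bibitem{pasq} F. Pasqualetti, S. Zampieri, and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. \emph{IEEE Transactions on Control of Network Systems}, 1:40--52, 2014.

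\bibitem{ganguli} S. Ganguli, D. Huh, and H. Sompolinsky. Memory traces in dynamical systems. \emph{Proceedings of the National Academy of Sciences}, 105:18970--18975, 2008.

\end{thebibliography}
\end{document}
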